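# The least habitat of a harvested population near the critical yield: shells versus balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much habitat a population needs in order to withstand a constant-yield harvest, and what shape this habitat should have. The population obeys a Kolmogorov–Petrovsky–Piskunov equation with harvesting intensity $\delta$ and constant crowding coefficient $\nu$. Its growth rate is $m$ on a bounded, isolated habitat and zero outside. On the line, an interval is optimal at every intensity. In dimension $d\ge2$, the corresponding Faber–Krahn principle fails by an unbounded factor. As $\eta=3/16-\nu\delta/m^2$ decreases to zero, the least volume of a sustaining habitat is equivalent to an explicit constant times $\eta^{1-d}\ln(1/\eta)$, whereas a convex habitat needs a volume of order $\eta^{-d}$. Thin spherical shells achieve the least volume to leading order, and every family of asymptotically optimal habitats equidistributes, after translation and rescaling, on a sphere. No regularity or symmetry of the competing habitats is assumed.

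## 1. Introduction

A population harvested under a fixed quota disappears when the quota is too high, and the tolerable quota depends on its habitat. If space is ignored, it is read from the logistic equation
$$\frac{dU}{dt}=U(m-\nu U)-\delta ,$$
which has a positive equilibrium exactly when $\delta\le m^2/(4\nu)$. Such a model cannot tell how much habitat must be preserved, nor in which shape.

Reaction-diffusion models address both questions. Without harvesting, persistence is decided by the sign of a principal eigenvalue $\lambda_1$ [CC89], which symmetrization of the habitat can only lower [BHR05]. The boundary of the surrounding domain may deform the optimal habitat [LLNP16], but in the whole space a ball is optimal. This supports the usual rule that habitat is best kept in one round piece.

Roques and Chekroun [RC07] analyzed the harvested version, the **Kolmogorov–Petrovsky–Piskunov harvesting (KPPH)** model of Sec. 2.1. They bounded the tolerable harvest in terms of $\lambda_1$ and its eigenfunction, and their simulations indicated that fragmentation reduces resilience. Chekroun and Liu [CL20] used this model to plan the rescue of an overharvested population. They found little difference between two one-dimensional habitats, and suggested that fragmentation could matter more in two dimensions. Both works lead to the same question: *which habitat of a given size withstands the highest harvest?* The eigenvalue does not decide it, because under a quota the population collapses from a finite density.

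We treat this question for an isolated habitat. On the line the usual rule is correct at every intensity (Theorem 3.2). In dimension $d\ge2$ it is wrong when $\delta$ is close to $3m^2/(16\nu)$, the supremum of the intensities that isolated habitats withstand. In this limit we find the least volume, with its sharp constant, and prove that all nearly optimal habitats are hollow and asymptotically spherical (Theorem 3.1). In the plane, with diffusivity $D$ and $\eta=3/16-\nu\delta/m^2$, the least area and the area of the smallest adequate disk are respectively equivalent to
$$\frac Dm\,\frac{2\pi}{5}\,\frac{\ln(1/\eta)}{\eta}\qquad\text{and}\qquad \frac Dm\,\frac{\pi}{50\,\eta^2}.$$

Favorable effects of fragmentation are known for other criteria. They concern population size [RC10, MR21], or the initial datum of a homogeneous bistable equation [AHR23, ADHR26]. The last paper also shows that mass concentration comparison can fail for such equations. Shells can beat balls for a Robin eigenvalue [FK15], and a bound on mean curvature does not bound the enclosed volume from below [FNT16]. To our knowledge, neither the failure of the ball nor the asymptotically optimal shape was known for the present problem.

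Constructing the shell is short (Sec. 3.2). The main work, in Appendices A and B, is the matching lower bound over all measurable habitats. Its geometric model is Almgren's principle that an upper bound on mean curvature forces a lower bound on perimeter [Alm86], whose stability was established by Krummel and Maggi [KM17]. We also borrow the composition of a front with a distance function [ESS92], the use of contact sets of radial barriers [Sav09], and the normal Jacobian estimate of [HK78]. Perimeter does not measure habitat, however. The additional step is to prove that beneath every contact point lies an almost full column of habitat, of logarithmic depth with a sharp constant.

## 2. Least habitat of a harvested population

### 2.1. The KPP model with harvesting term and an isolated habitat

A *habitat* is a bounded measurable set $\Lambda\subset\mathbb R^d$. In a smooth bounded domain $\Omega\supset\Lambda$, the KPPH model with constant crowding is
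$$\partial_ty=D\Delta y+m\chi_\Lambda y-\nu y^2-\delta\rho_\epsilon(y)\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial\boldsymbol n}=0\ \text{ on }\partial\Omega. \tag{2.1}$$
Here $\rho_\epsilon\in C^1(\mathbb R)$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. We measure length, time, density and harvest in units of $\sqrt{D/m}$, $1/m$, $m/\nu$ and $m^2/\nu$. Thus $D=m=\nu=1$ from now on. We put
$$f(s)=s-s^2-\delta,$$
and denote the zeros of $f$ by $\theta\le p$ when $\delta\le1/4$.

### 2.2. Known results from [RC07]

Let $\lambda_1<0$ be the principal Neumann eigenvalue of $-\Delta-\chi_\Lambda$. Let $\underline\phi$ be the minimum of the positive eigenfunction with maximum one, and let $p_0$ be the unique positive steady state for $\delta=0$. According to [RC07], for small $\epsilon$ the solution issued from $p_0$ has the following behavior.

- If $\delta\le\delta_1=\lambda_1^2\underline\phi/(1+\underline\phi)^2$, it tends to a *significant* state, everywhere at least $\epsilon/\underline\phi$.
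- If $\delta>\delta_2=\lambda_1^2/4$, it tends to a *remnant* state, everywhere below $\epsilon/\underline\phi$.

For an isolated habitat these bounds can be far apart, and the population may persist near $\Lambda$ while being negligible elsewhere. We therefore identify the extinction threshold directly.

### 2.3. The extinction threshold and the least-habitat problem

**Definition 2.1.** A habitat $\Lambda$ *sustains* $\delta>0$ if there is a compactly supported continuous function $z\ge0$, $z\not\equiv0$, such that
$$\Delta z+\chi_\Lambda z-z^2\ge\delta\quad\text{in the sense of distributions in }\{z>0\}. \tag{2.2}$$
We call $z$ a *profile*. With the convention $\sup\emptyset=0$, set
$$\delta_c(\Lambda)=\sup\{\delta:\Lambda\text{ sustains }\delta\},\qquad V(\delta)=\inf\{|\Lambda|:\Lambda\text{ sustains }\delta\}.$$

The property is preserved when $\Lambda$ is enlarged or $\delta$ is lowered. The restriction of a profile to a component of $\{z>0\}$ is again a profile.

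**Lemma 2.1.** *Let $z$ be a profile.*

*(i) If $\varphi$ touches $z$ from above at $x\in\{z>0\}$ and has a second-order expansion there, then $\Delta\varphi(x)+f(z(x))\ge0$. In particular $\delta<\theta\le\max z\le p<1$.*

*(ii) $\Delta z\ge-f(z)\chi_{\{z>0\}}+z\chi_{\Lambda^c}$ in the sense of distributions in $\mathbb R^d$.*

*(iii) $z(x)=0$ whenever $\operatorname{dist}(x,\Lambda)\ge r_\delta:=\sqrt{2d/\delta}$.*

*Proof.* (i) We may replace $\varphi$ by its Taylor polynomial plus a small multiple of $|\cdot-x|^2$. If the inequality failed, $z-\varphi$ would be strictly subharmonic near a local maximum.

(ii) Let $\beta$ be smooth, convex, nondecreasing and zero near $(-\infty,0]$. Mollification gives $\Delta\beta(z)\ge\beta'(z)(\delta+z^2-\chi_\Lambda z)$ in $\mathbb R^d$. Let $\beta'$ increase to $\chi_{(0,\infty)}$.

(iii) The function $z-\delta|\cdot-x|^2/(2d)$ is subharmonic in $\{z>0\}\cap B_{r_\delta}(x)$. It is nonpositive on the boundary of this set because $z\le1$, so $z(x)>0$ is impossible. ∎

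The next result shows that $\delta_c$ is the extinction threshold of (2.1), up to an error of at most $\epsilon$.

**Proposition 2.1.** *Assume $0<\epsilon<\delta/2$ and $\operatorname{dist}(\Lambda,\mathbb R^d\setminus\Omega)>4\sqrt{d/\delta}$.*

**Persistence.** *If $\Lambda$ sustains $\delta$ with profile $z$, then every solution of (2.1) that starts above $z$ stays above $z$. This applies to the solution issued from $p_0$.*

**Extinction.** *If $\delta>\delta_c(\Lambda)+\epsilon$, then $\limsup_{t\to\infty}\sup_\Omega y(t,\cdot)\le\epsilon$ for every bounded nonnegative initial datum.*

*Proof.* By Lemma 2.1, $z$ is a subsolution of (2.1) with compact support in $\Omega$. It is also a subsolution for $\delta=0$, so $z\le p_0$. The comparison principle gives the first claim.

For the second claim, the solution issued from a large constant decreases to a steady state $y\in C^1(\overline\Omega)$ with $0\le y\le1$. By comparison, it suffices to show that $z=(y-\epsilon)_+$ vanishes. In $\{z>0\}$,
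$$\Delta z=\delta+y^2-\chi_\Lambda y\ge\delta-\epsilon+z^2-\chi_\Lambda z.$$
The proof of Lemma 2.1(iii) gives $z=0$ at distance $r=2\sqrt{d/\delta}$ from $\Lambda$. Let $U=\{x\in\Omega:\operatorname{dist}(x,\Lambda)>r\}$. Testing the steady equation with $z\chi_U$ gives $\int_U\big(|\nabla z|^2+(\delta+y^2)z\big)=0$. Thus $z$ has compact support in $\Omega$. If it were nonzero, $\Lambda$ would sustain $\delta-\epsilon$. ∎

## 3. Nearly optimal habitats from one-dimensional fronts

### 3.1. Sharp asymptotics and shape of the least habitat

Let $\sigma_d=|\mathbb S^{d-1}|$. For $\delta<3/16$, set
$$\eta=\frac3{16}-\delta,\qquad c_\eta=5\sqrt2\,\eta,\qquad R_\eta=\frac{d-1}{c_\eta},\qquad w=w_\eta=\sqrt2\,\ln\frac1\eta .$$
The value $3/16$ is the classical equal-area value of bistable front theory [FM77], at which $\int_0^pf=0$.

**Theorem 3.1.** *Let $d\ge2$. The following hold as $\eta\downarrow0$.*

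**Least volume.**
$$V(\delta)=(1+o(1))\,\sigma_dR_\eta^{d-1}w_\eta. \tag{3.1}$$
*There are spherical shells of radius $(1+o(1))R_\eta$ and thickness $(1+o(1))w_\eta$ that sustain $\delta$.*

**Shape.** *If $\Lambda_\eta$ sustains $\delta$ and $|\Lambda_\eta|\le(1+o(1))V(\delta)$, then there are points $q_\eta$ such that*
$$\frac1{|\Lambda_\eta|}\int_{\Lambda_\eta}\varphi\Big(\frac{x-q_\eta}{R_\eta}\Big)dx\longrightarrow\frac1{\sigma_d}\int_{\mathbb S^{d-1}}\varphi \tag{3.2}$$
*for every bounded continuous function $\varphi$ on $\mathbb R^d$.*

**Balls and convex habitats.** *The infimum of the radii of the balls that sustain $\delta$ is $(1+o(1))R_\eta$. Every convex habitat that sustains $\delta$ has volume at least $\eta^{-d}/C(d)$.*

**Theorem 3.2.** *Let $d=1$ and $\delta>0$. If $\Lambda$ sustains $\delta$, then so does an interval of length at most $|\Lambda|$. This length can be taken strictly smaller than $|\Lambda|$, unless $\Lambda$ is an interval up to a null set.*

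The upper bounds in Theorem 3.1 are proved next. The rest of that theorem is proved in Appendix B, from the general estimates of Appendix A. Theorem 3.2 is proved in Appendix C.

### 3.2. Slow and fast fronts, and construction of the shell

Fix $\kappa\in(0,1/4)$. Unless stated otherwise, $\eta$ is small in terms of $d$ and $\kappa$, and constants depend only on $d$ and $\kappa$. Consider
$$Q''-cQ'+f(Q)+\beta\eta=0,\qquad Q(0)=Q'(0)=0. \tag{3.3}$$
For $c=\eta=0$ the solution is $Q_0(s)=\frac34\tanh^2(s/\sqrt8)$. It satisfies $Q_0'=P_0(Q_0)$ for $s\ge0$, where
$$P_0(q)=\sqrt{2q/3}\,\big|\tfrac34-q\big|,\qquad\int_0^{3/4}P_0=\frac{3\sqrt2}{40}.$$

**Lemma 3.1.** *(i) Slow front. If $c=(1-2\kappa)c_\eta$ and $\beta=0$, there is $S\le(1+\kappa)w/2$ such that $Q'>0$ on $(0,S)$, $Q'(S)=0$ and $Q(S)<3/4$.*

*(ii) Fast front. If $c=(1+2\kappa)c_\eta$ and $\beta=\kappa$, there is $S\le Cw$ such that $Q'>0$ on $(0,S]$ and $Q(S)=1$.*

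*In both cases $Q'=P(Q)$ on $[0,S]$, with*
$$|P(q)^2-P_0(q)^2|\le C\eta q. \tag{3.4}$$

*Proof.* Since $Q''(0)>0$, $Q$ increases initially. Let $q_0\le1$ be the supremum of its values before $Q'$ vanishes or $Q$ reaches $1$. On $[0,q_0]$,
$$\tfrac12P(q)^2=\tfrac12P_0(q)^2-(1+\beta)\eta q+c\int_0^qP ,$$
and $P(q_0)=0$ unless $q_0=1$. This identity shows that $P$ is bounded, and then gives (3.4). Hence $|P-P_0|\le C\sqrt\eta$. Moreover $P_0/2\le P\le2P_0$ outside $I=\{|q-\frac34|\le C_1\sqrt\eta\}$, for some $C_1\ge1$. For $q\in I\cap[0,q_0]$ the identity becomes
$$\tfrac12P(q)^2=\tfrac14\big(\tfrac34-q\big)^2+\tfrac34\eta\Big(\frac c{c_\eta}-1-\beta\Big)+O(\eta^{3/2}). \tag{3.5}$$

In case (ii), this gives $P^2\ge\kappa\eta$ in $I$. Thus $q_0=1$ and $S=\int_0^1dq/P\le Cw$.

In case (i), the right side of (3.5) is negative at $q=\frac34-\sqrt{\kappa\eta}$. So $P(q_0)=0$ and $u_0:=\frac34-q_0\in[\sqrt{\kappa\eta},C_1\sqrt\eta]$. Write $u=\frac34-q$, so that $f(q)=(\frac12-u)u+\eta$. For $u_0\le u\le\kappa/8$ we have $cP\le C\eta u$, and therefore
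$$P(q)^2=2\int_q^{q_0}(f-cP)\ge\Big(\frac12-\frac\kappa4\Big)(u^2-u_0^2).$$
It follows that $S=\int_0^{q_0}dq/P\le C+(1-\kappa/2)^{-1/2}w/2\le(1+\kappa)w/2$. ∎

Take the slow front and set $R_1=(d-1)/c=R_\eta/(1-2\kappa)$. On the shell $\Lambda=\{R_1<|x|<R_1+2S\}$ define
$$z(x)=Q\big(S-\big||x|-R_1-S\big|\big), \tag{3.6}$$
and put $z=0$ elsewhere. Since $Q'(S)=0$, this function is $C^2$ in $\Lambda$, where
$$\Delta z\ge Q''-\frac{d-1}{R_1}Q'=-f(z).$$
Thus the shell sustains $\delta$, and so does the ball $B_{R_1+2S}$. Letting $\eta\to0$ and then $\kappa\to0$ proves the upper bounds in Theorem 3.1.

## 4. Effects of the habitat's geometry on resilience

### 4.1. Habitats of prescribed volume

For $d\ge2$, Theorem 3.1 shows that $\delta_c(\Lambda)<3/16$ for every habitat. Since $V$ is nondecreasing, the asymptotics can be inverted.

**Corollary 4.1.** *Let $d\ge2$, and let $B^v$ be a ball of volume $v$. As $v\to\infty$,*
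$$\frac3{16}-\sup_{|\Lambda|=v}\delta_c(\Lambda)\sim\frac{d-1}{5\sqrt2}\Big(\frac{\sqrt2\,\sigma_d\ln v}{(d-1)v}\Big)^{\frac1{d-1}},\qquad\frac3{16}-\delta_c(B^v)\sim\frac{d-1}{5\sqrt2}\Big(\frac{\sigma_d}{d\,v}\Big)^{\frac1d}.$$

By Proposition 2.1, if $v$ and $\Omega$ are large and $\epsilon$ is small, there is a range of quotas under which the population persists on a shell and dies out on the ball of equal volume. The reason is that the outer front of the population can hold its position only if its mean curvature is at most about $c_\eta$. Habitat far behind this front contributes exponentially little to holding it, and is better spent on increasing the radius.

The eigenvalue does not detect this effect. In the whole space it ranks the ball first. Moreover $\delta_2\to1/4$ for large balls, which overestimates the extinction threshold by a third.

### 4.2. Hostile surroundings and remaining questions

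Theorem 3.1 is unchanged if the growth rate outside $\Lambda$ is a negative constant. Indeed, profiles for that problem satisfy (2.2), and (3.6) vanishes outside the shell. A lethal boundary leads to a Dirichlet problem of the type studied in [OSS02].

**Corollary 4.2.** *Let $d\ge2$. As $\delta\uparrow3/16$, the infimum of the volumes of smooth bounded domains $\Lambda$ in which*
$$\Delta u+u-u^2=\delta,\quad u>0\ \text{ in }\Lambda,\qquad u=0\ \text{ on }\partial\Lambda$$
*has a classical solution is $(1+o(1))\sigma_dR_\eta^{d-1}w_\eta$. A ball with this property has radius at least $(1-o(1))R_\eta$.*

*Proof.* A solution, extended by zero, is a profile. Conversely, in the shell, (3.6) and the constant $p$ are an ordered subsolution and supersolution. ∎

For $d\ge2$ our results are asymptotic. We do not locate the intensity at which shells overtake balls, and we do not prove that an exact minimizer exists or is radial. Habitats that reach a reflecting boundary, as in the computations of [CL20], are not covered.

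## Appendix A. General estimates for profiles

Let $d\ge2$. In Appendices A and B, $Q$ is the fast front, extended by zero to $s\le0$, and
$$c=(1+2\kappa)c_\eta,\qquad R=\frac{d-1}c,\qquad R'=\frac1{2c}.$$
Let $z$ be a profile for $\Lambda$ with $\{z>0\}$ connected. All estimates below are uniform in $\Lambda$ and $z$. On $Z=\operatorname{supp}z$, define $\psi\in[0,S)$ by $Q(\psi)=z$, and set
$$E=\bigcup_{x\in Z}\overline B_{\psi(x)}(x),\qquad g=\operatorname{dist}(\cdot,E).$$
The set $E$ is compact and connected. It lies within distance $r_\delta+S\le Cw$ of $\Lambda$. For $a\notin E$,
$$g(a)=\min_{x\in Z}\big(|x-a|-\psi(x)\big). \tag{A.1}$$
A minimizer is called a *contact point* of $a$. Thus $\varphi_a:=|\cdot-a|-g(a)$ satisfies $\varphi_a\ge\psi$ on $Z$, with equality at contact points.

**Lemma A.1.** *There are constants $0<s_0\le1\le s_1$ such that, if $g(a)\ge R$ and $x$ is a contact point of $a$, then $s_0\le\psi(x)\le s_1$. Furthermore, if $\varphi$ touches $\psi$ from above at $x$, has a second-order expansion there, and $|\nabla\varphi(x)|=1$, then $\Delta\varphi(x)\ge-c$.*

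*Proof.* Suppose first that $\psi(x)=0$. Let $\gamma=\kappa\eta/(4d)$. For $0<\tau<r$ and $x_1\in B_{r/2}(x)$, consider the $C^{1,1}$ function
$$W=Q(\varphi_a-\tau)+\gamma|\cdot-x_1|^2\quad\text{in }B_r(x).$$
Since $Q''(0^+)=\delta-\kappa\eta$, we have $\Delta W\le\delta-\kappa\eta/2+o(1)$ as $r\to0$. On the other hand, $\Delta z\ge\delta-o(1)$ in $U=\{z>0\}\cap B_r(x)$. Fix $r$ so that $z-W$ is subharmonic in $U$.

Next fix $\tau$ so that $Q(\varphi_a)-Q(\varphi_a-\tau)\le\gamma r^2/4$ in $\overline B_r(x)$. Finally choose $x_1\in U\cap B_{r/2}(x)$ with $\varphi_a(x_1)<\tau$. Since $z\le Q(\varphi_a)$, we have $z\le W$ on $\partial U$. Hence $0<z(x_1)\le W(x_1)=0$, a contradiction.

So $s=\psi(x)>0$, and $Q(\varphi)$ touches $z$ from above at $x$. Lemma 2.1(i) and (3.3) give
$$Q'(s)\big(c+\Delta\varphi(x)\big)\ge\kappa\eta .$$
This proves the second claim. For $\varphi=\varphi_a$ we have $\Delta\varphi_a(x)\le c$, so $Q'(s)\ge\kappa\eta/(2c)\ge\kappa/22$. Also $Q(s)\le p=\frac34+O(\eta)$. By (3.4), $Q(s)$ lies in a compact subset of $(0,\frac34)$ independent of $\eta$. The bounds on $s=\int_0^{Q(s)}dq/P$ follow. ∎

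The function $g$ is locally semiconcave outside $E$. By Alexandrov's theorem [Vil09, Theorem 14.25], at almost every point $g$ has a second-order expansion, and $\nabla g$ has, on its domain, the corresponding first-order expansion. We call these points *regular*. Since $|\nabla g|=1$, the Hessian at a regular point vanishes in the direction of $\nabla g$.

**Lemma A.2.** *Let $a$ be regular, with $t=g(a)\ge R$. The other $d-1$ eigenvalues of $\operatorname{Hess}g(a)$ have the form $k_i/(1+tk_i)$, where*
$$1+tk_i>0,\qquad\sum_ik_i\le c,\qquad k_i\le2c. \tag{A.2}$$

*Proof.* Let $x$ be a contact point and $r=|a-x|\ge t$. Then $n:=\nabla g(a)=(a-x)/r$. Call the eigenvalues $\omega_i$. Let $\Theta$ be diagonal in the same eigenbasis, with $\Theta n=0$ and arbitrary remaining entries $m_i$. By (A.1),
$$\varphi(\xi)=|\xi-a-\Theta(\xi-x)|-g\big(a+\Theta(\xi-x)\big)$$
touches $\psi$ from above at $x$, and $\nabla\varphi(x)=-n$. Lemma A.1 gives
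$$\sum_i\Big(\frac{(1-m_i)^2}r-\omega_im_i^2\Big)\ge-c .$$
Since the $m_i$ are arbitrary, $r\omega_i<1$. Minimizing over them yields $\sum_i\omega_i/(1-r\omega_i)\le c$. Put $k_i=\omega_i/(1-t\omega_i)$, which is at most $\omega_i/(1-r\omega_i)$. The first two inequalities in (A.2) follow, and they imply $k_i\le c+(d-2)/t\le2c$. ∎

Set $u_r(a)=\frac12\big(|a|^2-(g(a)+r)^2\big)$. The map $k\mapsto k/(1+tk)$ is increasing and concave. Hence (A.2) gives, almost everywhere in $\{g>R\}$,
$$\Delta g\le\frac{d-1}{g+R},\qquad\omega_i\le\frac1{g+R'}.$$
The functions $u_r$ are locally semiconvex, so the singular parts of their Hessians are nonnegative. Consequently
$$u_R\text{ is subharmonic and }u_{R'}\text{ is locally convex in }\{g>R\}. \tag{A.3}$$

Place the origin in $E$. Let $L=\operatorname{diam}E$ and $h(a)=\max_{\xi\in E}a\cdot\xi$, and let $\bar h$ be the mean of $h$ on $\mathbb S^{d-1}$. Then
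$$|a|^2-2h(a)\le g(a)^2\le|a|^2-2h(a)+L^2. \tag{A.4}$$

**Lemma A.3.** *The distribution $(\Delta_{\mathbb S^{d-1}}+d-1)(h-R)$ is a nonnegative measure of mass $(d-1)\sigma_d(\bar h-R)$. In particular $\bar h\ge R$. Moreover, the convex hull of $E$ is a union of closed balls of radius $R'$.*

*Proof.* By (A.4), $u_r(ja)/j\to h(a)-r|a|$ locally uniformly as $j\to\infty$. By (A.3), the one-homogeneous function $h-R|\cdot|$ is therefore subharmonic away from the origin. This is the first claim.

Likewise, $h-R'|\cdot|$ is convex on every line missing the origin, hence convex by continuity. It is thus the support function of a compact convex set $K$, and $\operatorname{conv}E=K+\overline B_{R'}$. ∎

So far we have only used $\chi_\Lambda\le1$. The next lemma locates the habitat.

**Lemma A.4.** *Let $t=g(a)\ge R$, let $x$ be a contact point of $a$, and let $n=(a-x)/|a-x|$. Then*
$$\big|B_1\big(a-(t+s)n\big)\setminus\Lambda\big|\le C\eta^{\kappa/2}\qquad\text{for }\kappa w\le s\le(1-\kappa)w .$$

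*Proof.* In this proof choose coordinates $\xi=(\xi',\xi_d)$ with $a=(0,-t)$ and $x=(0,\psi(x))$. Then $\varphi_a(\xi)\ge\xi_d$, and the ball in question is centered at $(0,s)$.

Let $\overline Q=\min(Q,p)$, extended by $p$ beyond $S$. Put $W=\overline Q(\varphi_a)$ and $v=W-z$. Then $v\ge0$ and $v(x)=0$. The corner of $\overline Q$ is concave, $f(p)=0$, and $\Delta\varphi_a\le c$ in $\{\xi_d>0\}$. Thus (3.3) gives $\Delta W+f(W)\le C\eta$ in this half-space. By Lemma 2.1(ii),
$$\Delta v+z\chi_{\Lambda^c}\le C\eta+f(z)\chi_{\{z>0\}}-f(W).$$

Where $z>0$, we have $f(z)-f(W)=(z+W-1)v\le(2p-1)v$. Where $z=0$, we have $-f(W)\le\delta\le v/W$, and $-f(W)\le0$ if $W\ge1/2$. Since $Q\to Q_0$ locally uniformly and $Q_0(4)>1/2$, we obtain
$$\Delta v\le Cv+C\eta\quad\text{in }\{\xi_d>s_0/2\}, \tag{A.5}$$
$$\Delta v-(2p-1)v+z\chi_{\Lambda^c}\le C\eta\quad\text{in }\{\xi_d>4\}. \tag{A.6}$$

A bounded function satisfying (A.5) belongs to $H^1_{\rm loc}$. The weak Harnack inequality [GT01, Theorem 8.18] gives
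$$\int_{B_{2r}}v\le C_r\Big(\inf_{B_r}v+\eta\Big)$$
whenever the concentric ball $B_{4r}$ lies in $\{\xi_d>s_0/2\}$. Apply it along a chain of balls starting at $x$, whose height lies in $[s_0,s_1]$. For every fixed compact set $K\subset\{\xi_d\ge s_0\}$, this yields
$$\int_Kv\le C_K\eta. \tag{A.7}$$

Choose $\ell=\ell(d,\kappa)\ge1$ so large that $\lambda=\big(\frac12+(d+1)\ell^{-2}\big)^{1/2}$ satisfies $\sqrt2\lambda(1-\kappa)\le1-\kappa/2$. Let $\zeta\ge0$ be smooth, equal to $0$ below $5$ and to $1$ above $6$. On the box $\{|\xi_i|<\pi\ell/2\text{ for }i<d,\ 5<\xi_d<w\}$, define
$$\Phi(\xi)=\zeta(\xi_d)\big(e^{-\lambda\xi_d}-e^{-\lambda(2w-\xi_d)}\big)\prod_{i<d}\cos(\xi_i/\ell),$$
and put $\Phi=0$ elsewhere. The singular part of $\Delta\Phi$ is nonnegative, and $2p-1\le\frac12+\ell^{-2}$ for small $\eta$. Hence
$$\Delta\Phi\ge(2p-1+\ell^{-2})\Phi-C\chi_K ,$$
where $K$ is the part of the closed box with $\xi_d\le6$.

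Since $v$ is continuous, we may test (A.6) with mollifications of $\Phi$ and pass to the limit. Using $\int\Phi\le C$ and (A.7), we find
$$\int\Phi\,\big(\ell^{-2}v+z\chi_{\Lambda^c}\big)\le C\eta .$$
On the box, $v+z=W\ge1/2$, so $\int_{\Lambda^c}\Phi\le C\eta$. Finally, on $B_1((0,s))$ we have $\Phi\ge e^{-\lambda s}/C\ge\eta^{1-\kappa/2}/C$. ∎

## Appendix B. Lower bound and shape: proof of Theorem 3.1

We map a distant level region of $g$ into the columns of habitat provided by Lemma A.4, and then measure that region.

**Step 1: The normal map.** For $T\ge4R$, let $A_T$ be the set of regular points with $\kappa w<g-T<(1-\kappa)w$. For $a\in A_T$ write $t=g(a)$, $s=t-T$ and $n=\nabla g(a)$. Then $y=a-tn$ is the point of $E$ nearest to $a$. Define
$$F(a)=a-(2g(a)-T)\nabla g(a)=y-sn .$$
The eigenvalues of $\nabla F(a)$ are $-1$ and $(1-sk_i)/(1+tk_i)$. By (A.2) and the arithmetic-geometric mean inequality,
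$$|\det\nabla F|\ge\Big(\frac{1-2cw}{1+t/R}\Big)^{d-1}\ge(1-o(1))\Big(\frac R{R+T}\Big)^{d-1}. \tag{B.1}$$
Here $o(1)$ tends to zero with $\eta$, uniformly in $T$.

**Step 2: Multiplicity.** Suppose $F(a)=F(a')$, and use primes for the quantities attached to $a'$.

Assume first that $n\cdot n'\ge0$. Then $|a-a'|\le\sqrt2(T+2w)$. On the segment $[a,a']$ we therefore have $g\ge T-(T+2w)/\sqrt2>R$. By (A.3),
$$u_{R'}(a')\ge u_{R'}(a)+\nabla u_{R'}(a)\cdot(a'-a).$$
Since $\nabla u_{R'}(a)=a-(t+R')n$, this is equivalent to the first inequality in
$$t'+R'\le\big|(t'+s')n'+(R'-s)n\big|\le t'+R'+s'-s .$$
Exchanging $a$ and $a'$ gives $s=s'$. Equality then holds in the triangle inequality, so $n=n'$ and $a=a'$. Distinct preimages of a point thus have normals with pairwise negative inner products. There are at most $d+1$ of them.

Now assume also that $T\ge2L^2/R'$. Since $|\xi-a|\ge t$ on $E$, we have $(\xi-y)\cdot n\le L^2/(2T)$ on $\operatorname{conv}E$, and similarly for $y',n'$. By Lemma A.3, $y$ lies in a ball $\overline B_{R'}(q)\subset\operatorname{conv}E$. Take $\xi=q+R'n$ in the first inequality and $\xi=q+R'n'$ in the second. As $|y-y'|\le2w$,
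$$R'|n+n'|\ge(y-q)\cdot(n+n')\ge2R'-\frac{L^2}T-2w>\sqrt2R'.$$
Hence $n\cdot n'>0$, and $F$ is injective.

**Step 3: From volume to habitat.** For measurable $X\subset F(A_T)$, Lemma A.4 and Fubini's theorem give
$$(|B_1|-C\eta^{\kappa/2})|X|\le\int_X|B_1(\xi)\cap\Lambda|\,d\xi\le|B_1|\,|\Lambda\cap(X+B_1)| .$$
The map $F$ is approximately differentiable at each point of $A_T$. By the area formula [Fed69, 3.1.8 and 3.2.5], the integral of $|\det\nabla F|$ over a measurable set $A\subset A_T$ equals the volume of $F(A)$ counted with multiplicity. With (B.1), this gives
$$|\Lambda\cap(F(A)+B_1)|\ge\frac{1-o(1)}N\Big(\frac R{R+T}\Big)^{d-1}|A| . \tag{B.2}$$
Here $N=d+1$ in general, and $N=1$ if $T\ge2L^2/R'$.

**Step 4: A bound on the diameter.** The function $g$ is $1$-Lipschitz and tends to infinity. So every ray from a point of $E$ meets $\{\kappa w<g-T<(1-\kappa)w\}$ in length at least $(1-2\kappa)w$, at distance at least $T$ from its starting point.

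Since $E$ is connected, its projection on the direction of a diameter is an interval of length $L$. Each orthogonal hyperplane over this interval contains a point of $E$. Polar coordinates about that point, within the hyperplane, give
$$|A_T|\ge L\,|\mathbb S^{d-2}|\,T^{d-2}(1-2\kappa)w .$$
With $T=4R$, (B.2) yields $|\Lambda|\ge LR^{d-2}w/C(d)$. In proving (3.1) and (3.2) we may assume $|\Lambda|\le2\sigma_dR_\eta^{d-1}w$. Then
$$L\le C_0R,$$
where $C_0$ depends only on $d$.

**Step 5: The sharp lower bound.** Take $T=MR$, with $M\ge M_0(d)$ large enough that $T\ge4R$, $M>C_0$ and $N=1$. Let $e\in\mathbb S^{d-1}$ and $re\in A_T$. Then $r\ge T>h(e)$, and (A.4) gives $T^2\le(r-h(e))^2+L^2$. Thus
$$r\ge T+h(e)-L^2/T .$$
For a Borel set $U\subset\mathbb S^{d-1}$, let $A_T(U)=\{a\in A_T:a/|a|\in U\}$. Polar coordinates, the ray estimate of Step 4 and (B.2) give
$$|\Lambda\cap(F(A_T(U))+B_1)|\ge(1-o(1))(1-2\kappa)wR^{d-1}\int_U\Big(1+\frac{h/R-1-C_0^2/M}{M+1}\Big)^{d-1}. \tag{B.3}$$
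For $U=\mathbb S^{d-1}$, Bernoulli's inequality yields
$$|\Lambda|\ge(1-o(1))(1-2\kappa)\sigma_dwR^{d-1}\Big(1+(d-1)\frac{\bar h/R-1-C_0^2/M}{M+1}\Big). \tag{B.4}$$
Recall that $\bar h\ge R=R_\eta/(1+2\kappa)$. Let $\eta\to0$, then $\kappa\to0$ and $M\to\infty$. Together with Sec. 3.2, this proves (3.1).

**Step 6: The shape.** Let $\Lambda=\Lambda_\eta$ be asymptotically optimal. The preceding estimates are uniform in the habitat and in $T$. We may therefore let $\kappa\to0$ so slowly with $\eta$ that they remain valid and their error terms still tend to zero.

The last factor in (B.4) is then at most $1+\gamma_\eta$, where $0<\gamma_\eta\to0$ is independent of $M$. Choosing $M=\gamma_\eta^{-1/2}$ gives
$$0\le\bar h/R-1\le C_0^2/M+(M+1)\gamma_\eta\longrightarrow0 .$$
The functions $h/R$ are uniformly bounded and uniformly Lipschitz on the sphere. By Lemma A.3, every limit of $h/R-1$ belongs to the kernel of $\Delta_{\mathbb S^{d-1}}+d-1$, which consists of the linear functions. Hence there are points $q_\eta$ such that
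$$h(e)=R+q_\eta\cdot e+o(R)\quad\text{uniformly on }\mathbb S^{d-1}.$$
In particular, $E\subset B_{R+o(R)}(q_\eta)$.

Let $a\in A_T$, let $e=a/|a|$, and let $y$ be its nearest point in $E$. By (A.4),
$$y\cdot e\ge h(e)-L^2/(2T)=h(e)-o(R).$$
Together with the preceding inclusion, this forces $y=q_\eta+Re+o(R)$. Thus $F(a)=q_\eta+R_\eta e+o(R_\eta)$, uniformly in $a$.

Let $O\subset\mathbb R^d$ be open and let $U\subset O\cap\mathbb S^{d-1}$ be compact. For small $\eta$, the set $F(A_T(U))+B_1$ lies in $q_\eta+R_\eta O$. By (B.3),
$$\liminf_{\eta\to0}\frac{|\Lambda_\eta\cap(q_\eta+R_\eta O)|}{|\Lambda_\eta|}\ge\frac{|U|}{\sigma_d},$$
where $|U|$ is surface measure. Exhausting $O\cap\mathbb S^{d-1}$ by compact sets and applying the portmanteau theorem proves (3.2).

**Step 7: Balls and convex habitats.** Fix $\kappa$ again. Lemma A.3 requires no bound on $|\Lambda|$.

If $\Lambda$ is a ball of radius $r$, then $E$ lies in a ball of radius $r+Cw$. Hence $R\le\bar h\le r+Cw$. Since $\kappa$ is arbitrary, $r\ge(1-o(1))R_\eta$.

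If $\Lambda$ is convex, then $\overline\Lambda+\overline B_{Cw}$ contains $\operatorname{conv}E$, and thus a ball of radius $R'$. Comparing support functions, $\overline\Lambda$ contains a ball of radius $R'-Cw$. With $\kappa=1/8$ this gives $|\Lambda|\ge\eta^{-d}/C(d)$, and completes the proof of Theorem 3.1. ∎

## Appendix C. One-dimensional habitats: proof of Theorem 3.2

**Step 1: Monotone ends.** Take a profile with $\{z>0\}=(\alpha,\beta)$. Since $z''\ge\delta-z$, the derivative $z'$ has locally bounded variation and only upward jumps. Near $\alpha$ and $\beta$, $z$ is convex.

There are therefore maximal intervals $(\alpha,x_-)$ and $(x_+,\beta)$, with $x_-\le x_+$, on which both one-sided derivatives are respectively positive and negative. By maximality and the sign of the jumps, the left derivative at $x_-$ and the right derivative at $x_+$ vanish.

**Step 2: Habitat needed by one end.** On $(x_+,\beta)$ set
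$$M=z(x_+),\qquad\tau(x)=\int_{x_+}^x\chi_\Lambda z|z'|,\qquad Y=\sqrt{M^2-2\tau},\qquad G(s)=\int_s^Mf .$$
Then
$$Y^2-z^2=2\int_{x_+}^x\chi_{\Lambda^c}\,z|z'|\ge0. \tag{C.1}$$
Multiply (2.2) by $z'<0$, using the mean of the one-sided values at jumps, and integrate:
$$0<\tfrac12z'^2\le\tau-\int_z^M(s^2+\delta)\,ds\le G(Y).$$
Letting $x\to\beta$ gives $\tau(\beta)\ge M^3/3+\delta M$. Hence $Y$ decreases from $M$ to a value at most
$$s_M=\big(M^2-\tfrac23M^3-2\delta M\big)^{1/2},$$
and $G>0$ on $(s_M,M)$. Moreover,
$$-Y'=\chi_\Lambda\frac zY|z'|\le\chi_\Lambda\sqrt{2G(Y)} .$$
It follows that
$$|\Lambda\cap(x_+,\beta)|\ge\ell(M):=\int_{s_M}^M\frac{ds}{\sqrt{2G(s)}}. \tag{C.2}$$
Equality forces $z=Y$ almost everywhere on $\Lambda\cap(x_+,\beta)$. By (C.1), this set is then, up to a null set, an interval with left endpoint $x_+$. The symmetric statements hold on $(\alpha,x_-)$.

**Step 3: A profile for an interval.** Define $\tilde z$ on $[0,\ell(M)]$ by $x=\int_{\tilde z(x)}^Mds/\sqrt{2G(s)}$. Continue it by
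$$\tilde z'=-\big(\tfrac23\tilde z^3+2\delta\tilde z\big)^{1/2}$$
until it vanishes, which happens at a finite distance. Since $G(s_M)=s_M^3/3+\delta s_M$, the two pieces join in a $C^1$ way. They solve $\tilde z''=-f(\tilde z)$ and $\tilde z''=\tilde z^2+\delta$, respectively. The even extension of $\tilde z$ is thus a profile for $(-\ell(M),\ell(M))$.

Consequently, an interval of length $2\min\{\ell(z(x_-)),\ell(z(x_+))\}\le|\Lambda|$ sustains $\delta$.

Suppose that equality holds. Then (C.2) is an equality at both ends, and $\Lambda$ has no mass outside these ends. If $x_-<x_+$, then $z''\ge\delta$ on $(x_-,x_+)$, which contradicts the vanishing of the derivatives in Step 1. Hence $x_-=x_+$, and $\Lambda$ is an interval up to a null set. ∎
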